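# The penalized Fischer-Burmeister SOC function: a correction and a short proof of the nonsingularity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan, Chen, Kum and Lim stated monotonicity and rank conditions under which the B-subdifferential of the penalized Fischer-Burmeister (FB) system is nonsingular at a solution of a second-order cone complementarity problem. They deduced fast local convergence of the nonsmooth Newton method. We show that their theorem is false as stated, and we give a short proof of a corrected version. Call a block of the solution *critical* if its dimension is at least three, one of its two complementary vectors is zero, and the other is a nonzero boundary point of the cone. When no block is critical, we prove the theorem for every penalty parameter, under weaker hypotheses and without the original restriction on degenerate blocks. When critical blocks occur, we prove it for parameters close enough to 1. For each fixed parameter, a strongly monotone affine problem with one critical block has singular Jacobians arbitrarily near its solution.

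**Keywords** Second-order cone complementarity problem · Penalized Fischer-Burmeister function · Generalized Jacobian · Nonsmooth Newton method

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subseteq\mathbb R^n$ be a product of second-order cones (SOCs), where $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}: x_1\ge\|x_2\|\}$. Given $C^1$ mappings $F,G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem asks for a point $\zeta$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

On a single cone, the FB function and its penalized version with parameter $\rho\in(0,1)$ are

$$\phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2},\qquad \phi_\rho(x,y)=\rho\,\phi_{\rm FB}(x,y)+(1-\rho)\,x_+\circ y_+ .$$

Here $\circ$ is the Jordan product and $x_+$ is the projection of $x$ onto the cone. The scalar function $\phi_\rho$ is due to Chen, Chen and Kanzow [3]. Pan, Chen, Kum and Lim [10] rewrote (1) as the equation $\Phi_\rho(\zeta)=0$, whose $i$th block is $\phi_\rho(F_i(\zeta),G_i(\zeta))=0$, and studied the iteration

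$$\zeta^{k+1}=\zeta^k-W_k^{-1}\Phi_\rho(\zeta^k),\qquad W_k\in\partial_B\Phi_\rho(\zeta^k). \tag{2}$$

Their main result [10, Theorems 4.1–4.3] asserts that, under monotonicity and rank conditions, all elements of $\partial_B\Phi_\rho(\zeta^*)$ are nonsingular at a solution $\zeta^*$ that need not be strictly complementary. Local superlinear or quadratic convergence of (2) would follow. The argument is in the style of Kanzow, Ferenczi and Fukushima [7]. It starts from explicit formulas for $\partial_B\phi_{\rm FB}$, quoted from [9], and sorts the blocks into 32 classes of normal forms. One class, $J_{00}^{18}$, is excluded by assumption.

That result cannot be proved at its stated strength, because it is false. Write $x_i^*=F_i(\zeta^*)$ and $y_i^*=G_i(\zeta^*)$. We call the block $i$, or the pair $(x_i^*,y_i^*)$, **critical** if $n_i\ge3$, one of the two vectors is zero, and the other is a nonzero boundary point of $\mathcal K^{n_i}$. We prove the following.

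- If no block is critical, the three theorems hold for every $\rho\in(0,1)$. Their hypotheses can be weakened, and the assumption $J_{00}^{18}=\emptyset$ is not needed in our formulation (Sect. 4).
- With critical blocks, the conclusions hold for $\rho$ close to 1, provided that our hypotheses hold for all generalized Jacobians of the FB function at the solution (Sect. 4).
- For every $\rho$ and every critical pair, there is a strongly monotone affine problem for which the conclusions fail (Sect. 5).

The proof uses no normal forms and has two steps. First, if $[U\ V]$ is a generalized Jacobian of $\phi_{\rm FB}$ and $Uu+Vv=0$, then $\langle u,v\rangle\le0$, with equality only if $Uu=Vv=0$. Second, at a noncritical pair the penalty merely multiplies $[U\ V]$ on the left by an invertible matrix.

The inequality in the first step is known. The operator inequality behind it goes back to Fukushima, Luo and Tseng [5]. To our knowledge, its use for Clarke Jacobians is due to Bi, Pan and Chen [2, 8], who treat the unpenalized optimality systems of conic programs. We reprove it because we need the case of equality, which is a form of paramonotonicity (see [1] for this notion). We have not seen the equality statement, the factorization or the counterexample elsewhere.

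As to notation, $H'$ is the Jacobian of a locally Lipschitz mapping $H$. The set $\partial_BH(\zeta)$ consists of the limits of $H'(\zeta^k)$ along points of differentiability $\zeta^k\to\zeta$, and Clarke's Jacobian $\partial H(\zeta)$ is its convex hull. Vector norms are Euclidean and matrix norms are operator norms. A positive (semi)definite matrix need not be symmetric.

## 2 Preliminaries

In Sects. 2 and 3 we work with one cone $\mathcal K^n$. The Jordan product is
$$x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2).$$
Its unit is $e=(1,0)$, and $L_x$ denotes the symmetric matrix of $y\mapsto x\circ y$.

For $n\ge2$, choose a unit vector $\omega$ with $x_2=\|x_2\|\omega$. The *spectral vectors* $\frac12(1,\pm\omega)$ of $x$ are orthogonal idempotents. They are eigenvectors of $L_x$ for the *spectral values* $x_1\pm\|x_2\|$, and $L_x=x_1I$ on their orthogonal complement. For $n=1$ the component $x_2$ is absent and the only spectral vector is $1$.

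We write
$$z=z(x,y)=(x^2+y^2)^{1/2},\qquad |x|=z(x,0),\qquad\text{so that}\qquad x_+=\tfrac12(x+|x|).$$
A pair is *complementary* if $x,y\in\mathcal K^n$ and $\langle x,y\rangle=0$. In that case either one vector is zero, or $x$ and $y$ are positive multiples of $(1,\omega)$ and $(1,-\omega)$ for a unit vector $\omega$. In both cases $z=x+y$.

We use three published results.

**(R1)** The mapping $z$ is Lipschitz and strongly semismooth [12]. Compositions of (strongly) semismooth mappings are (strongly) semismooth [4]. Hence $\Phi_\rho$ is semismooth, and it is strongly semismooth if $F'$ and $G'$ are locally Lipschitz.

**(R2)** For locally Lipschitz $f$ and $g$, the Clarke Jacobian of $f(g(\cdot))$ at $\zeta$ is contained in the convex hull of the set of products $\partial f(g(\zeta))\,\partial g(\zeta)$; see [6].

**(R3)** Let $H$ be semismooth at a zero $\zeta^*$, with all elements of $\partial_BH(\zeta^*)$ nonsingular. Then Newton's method with matrices from $\partial_BH$, started near $\zeta^*$, is well defined and converges superlinearly to $\zeta^*$. The rate is quadratic if $H$ is strongly semismooth at $\zeta^*$ [11].

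The first lemma contains the only computation in coordinates that the proof needs.

**Lemma 2.1** *For $x,y,h\in\mathbb R^n$, put $\Delta(h)=\|z\circ h\|^2-\|x\circ h\|^2-\|y\circ h\|^2$.*

(a) *$\Delta(h)\ge0$.*

(b) *If $x_2,y_2$ are linearly independent and $\Delta(h)=0$, then $h\in\mathbb Re$.*

(c) *If $c$ is a spectral vector of $z$, then $\Delta(c)=\operatorname{dist}(x\circ c,\mathbb Rc)^2+\operatorname{dist}(y\circ c,\mathbb Rc)^2$.*

*Proof* The cases $n=1$ and $z=0$ are trivial, so let $n\ge2$ and $z_1>0$. Let $P$ be the orthogonal projection of $\mathbb R^{n-1}$ onto $h_2^\perp$. Expanding the product gives
$$\|x\circ h\|^2=\langle x^2,h^2\rangle-\|h_2\|^2\|Px_2\|^2.$$
Since $z^2=x^2+y^2$, it follows that
$$\Delta(h)=\|h_2\|^2\big(\|Px_2\|^2+\|Py_2\|^2-\|Pz_2\|^2\big). \tag{3}$$

Put $s=x_1^2+y_1^2$ and $t=\|x_2\|^2+\|y_2\|^2$. The equation $z^2=x^2+y^2$ says that
$$z_1^2+\|z_2\|^2=s+t,\qquad z_1z_2=x_1x_2+y_1y_2.$$
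Therefore
$$(z_1^2-s)(z_1^2-t)=st-z_1^2\|z_2\|^2=\|y_1x_2-x_1y_2\|^2 .$$
The two factors on the left have sum $z_1^2-\|z_2\|^2\ge0$, so $z_1^2\ge s$. If $x_2,y_2$ are independent, then either $s=0$ or the right side is positive, and so $z_1^2>s$.

By the Cauchy–Schwarz inequality,
$$\|Pz_2\|^2\le \frac{s}{z_1^2}\big(\|Px_2\|^2+\|Py_2\|^2\big).$$
With (3), this proves (a). It also proves (b), since $P$ cannot annihilate two independent vectors.

For (c), take $h=c$. Then $Pz_2=0$ and $\|c_2\|=\frac12$. The component of $x\circ c$ orthogonal to $c$ is $\frac12(0,Px_2)$, and likewise for $y$. Thus (3) is the stated identity. □

**Lemma 2.2** (a) *The mapping $z$ is differentiable exactly where $z\in\operatorname{int}\mathcal K^n$. There it is smooth, with Jacobian $L_z^{-1}[L_x\ \ L_y]$.*

(b) *Every $C=[A\ \ B]\in\partial z(x,y)$ satisfies $\|C\|\le1$, $L_zA=L_x$ and $L_zB=L_y$.*

(c) *Every $X\in\partial(\cdot)_+(x)$ is symmetric and positive semidefinite, with $\|X\|\le1$. If $x\in\mathcal K^n$, then $L_xX=XL_x=L_x$.*

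*Proof* (a) If $z$ is interior, then $L_z$ is invertible and the implicit function theorem applies to $z^2=x^2+y^2$. Otherwise $z\circ c=0$ for a spectral vector $c$, and Lemma 2.1(a) gives $x\circ c=y\circ c=0$. Then $z(x+tc,y)=z+|t|c$, which is not differentiable at $t=0$.

(b) At a point of differentiability, $C^T(z\circ h)=(x\circ h,\,y\circ h)$ for all $h$. So $\|C\|\le1$ by Lemma 2.1(a). All three assertions pass to limits and to convex combinations.

(c) The projection is nonexpansive and is the gradient of the convex function $\frac12\|x_+\|^2$. This gives the first sentence. Differentiating $|x|^2=x^2$ gives $L_{|x|}(2X-I)=L_x$, which again passes to limits and convex combinations. For $x\in\mathcal K^n$ we have $|x|=x$, so $L_xX=L_x$. Transposing gives $XL_x=L_x$. □

## 3 Generalized Jacobians

We begin with the kernel of a generalized Jacobian of the FB function.

**Proposition 3.1** *Let $[U\ \ V]\in\partial\phi_{\rm FB}(x,y)$ and $Uu+Vv=0$. Then $\langle u,v\rangle\le0$. If $\langle u,v\rangle=0$, then $Uu=Vv=0$.*

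*Proof* Put $C=[A\ \ B]=[I-U\ \ \ I-V]\in\partial z(x,y)$ and $w=u+v$. The hypothesis says that $C(u,v)=w$. Since $\|C\|\le1$, we get $\|u+v\|^2\le\|u\|^2+\|v\|^2$, which is the inequality.

Now let $\langle u,v\rangle=0$, so that $\|w\|=\|(u,v)\|$. We may assume $u\ne0$ and $v\ne0$, as the conclusion is otherwise immediate.

Write $C$ as a convex combination, with positive weights, of matrices $C_j\in\partial_Bz(x,y)$. The vectors $C_j(u,v)$ have norm at most $\|w\|$ and average to $w$, so all of them equal $w$. It therefore suffices to treat $C=\lim z'(x^k,y^k)$.

The Jacobian $z'$ is invariant under positive scaling. We may thus normalize $(x^k,y^k)$, pass to a convergent subsequence, and replace $(x,y)$ by the limit. Then $z\ne0$. Moreover, $\|C^Tw\|\le\|w\|$ and $\langle C^Tw,(u,v)\rangle=\|w\|^2$, so
$$A^Tw=u,\qquad B^Tw=v. \tag{4}$$

We claim that $A$ and $B$ are diagonal in a common orthonormal basis.

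*Case 1: $z$ is interior.* Put $h=L_z^{-1}w\ne0$. By (4), $u=x\circ h$ and $v=y\circ h$, so $\Delta(h)=0$. Suppose that $x_2,y_2$ are independent. Then $h\in\mathbb Re$ by Lemma 2.1(b), and $w=u+v$ becomes $z=x+y$. Squaring gives $x_1y_2+y_1x_2=0$. Hence $x_1=y_1=0$ and $z_1=0$, a contradiction. So $x_2,y_2$ are dependent. Then $x,y,z$ have common spectral vectors, and the claim follows.

*Case 2: $z$ is a nonzero boundary point.* Let $c$ be its spectral vector with $z\circ c=0$. By Lemma 2.1(a), $x$ and $y$ lie in $\ker L_c=\mathbb Rz$. Thus $x=az$ and $y=bz$ with $a^2+b^2=1$. By Lemma 2.2(b),
$$A^T=aI\quad\text{and}\quad B^T=bI\qquad\text{on }\operatorname{range}L_z=c^\perp .$$
Since $u$ and $v$ are not parallel, (4) shows that $w\notin c^\perp$.

The vectors whose norm is preserved by $C^T$ form the subspace $\ker(I-CC^T)$. This subspace contains $c^\perp$ and $w$, so it contains $c$.

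Apply Lemma 2.1(c) at $(x^k,y^k)$, using the spectral vector that belongs to the smaller spectral value of $z(x^k,y^k)$. Divide by the square of that value and let $k\to\infty$. The result is
$$\operatorname{dist}(A^Tc,\mathbb Rc)^2+\operatorname{dist}(B^Tc,\mathbb Rc)^2=\|c\|^2-\|C^Tc\|^2=0 .$$
So $c$ is an eigenvector of $A^T$ and of $B^T$, and the claim follows.

In the common basis, let $U=\operatorname{diag}(p_j)$ and $V=\operatorname{diag}(q_j)$. Since $\|C\|\le1$, the numbers $p_j,q_j$ are nonnegative and not both zero. The equation $p_ju_j=-q_jv_j$ therefore gives $u_jv_j\le0$. These products sum to zero, so each one vanishes. Hence $p_ju_j=q_jv_j=0$ for all $j$. □

Next we show that the penalty does not change this kernel at a noncritical pair.

**Proposition 3.2** *Let $(x,y)$ be complementary and not critical. Let $[U\ \ V]\in\partial\phi_{\rm FB}(x,y)$, $X\in\partial(\cdot)_+(x)$ and $Y\in\partial(\cdot)_+(y)$, and put*
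$$S=\rho U+(1-\rho)L_yX,\qquad T=\rho V+(1-\rho)L_xY. \tag{5}$$
*Then $[S\ \ T]=R\,[U\ \ V]$ for an invertible matrix $R$.*

*Proof* Since $z=x+y$, Lemma 2.2(b) gives $L_zU=L_y$ and $L_zV=L_x$.

*Case 1: one vector is zero,* say $y=0$. Let $P$ be the orthogonal projection onto the range of $L_x$. Then $PU=0$ and $PV=P$. Moreover,
$$L_xY=L_xYP. \tag{6}$$
This is obvious if $x$ is zero or interior. Otherwise $n=2$, because the pair is not critical. Then $L_x$, $P$ and $Y$ are all diagonal in the basis $(1,\pm1)$, so (6) holds again.

Thus $R=\rho I+(1-\rho)L_xYP$ satisfies $RU=S$ and $RV=T$. The matrix $L_xYP=L_x(PYP)$ is a product of two symmetric positive semidefinite matrices. Its eigenvalues are therefore nonnegative, and $R$ is invertible.

*Case 2: both vectors are nonzero.* By Lemma 2.2(c), the symmetric matrix $X$ is the identity on $\operatorname{range}L_x=y^\perp$. Likewise $Y$ is the identity on $x^\perp$. Hence $X,Y,L_x,L_y$ are nonnegative diagonal matrices in any orthogonal basis containing $x$ and $y$. Consequently
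$$L_zXY\,U=XYL_y=L_yX,\qquad L_zXY\,V=YXL_x=L_xY .$$
We can take the positive diagonal matrix $R=\rho I+(1-\rho)L_zXY$. □

## 4 Nonsingularity conditions

Fix a solution $\zeta^*$ of (1), and abbreviate $F'=F'(\zeta^*)$ and $G'=G'(\zeta^*)$. An *FB pair* consists of block diagonal matrices $U=\operatorname{diag}(U_i)$ and $V=\operatorname{diag}(V_i)$ with $[U_i\ \ V_i]\in\partial\phi_{\rm FB}(x_i^*,y_i^*)$ for each $i$.

By (R2), each element $[S_i\ \ T_i]$ of $\partial\phi_\rho(x_i^*,y_i^*)$ has the form (5), and each $W\in\partial\Phi_\rho(\zeta^*)$ has the form
$$W=\operatorname{diag}(S_i)\,F'+\operatorname{diag}(T_i)\,G' . \tag{7}$$
Every such representation comes with an FB pair. We put
$$W_0=UF'+VG',\qquad \kappa=\|F'\|\max_i\|L_{y_i^*}\|+\|G'\|\max_i\|L_{x_i^*}\| .$$

**Theorem 4.1** *Let $W$ be given by (5) and (7). Suppose that its FB pair satisfies:*

(H1) *$\langle F'd,G'd\rangle\ge0$ whenever $G'd\perp\ker U$;*

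(H2) *$UF'd=VG'd=0$ only for $d=0$.*

*Then $W_0$ is nonsingular. If, in addition, either no block is critical or $(1-\rho)\kappa\|W_0^{-1}\|<\rho$, then $W$ is nonsingular.*

*Proof* Let $W_0d=0$, and put $u=F'd$ and $v=G'd$. For $a\in\ker U$ and $t\in\mathbb R$ we have $U(u+ta)+Vv=0$. Proposition 3.1, summed over the blocks, gives $\langle u+ta,v\rangle\le0$ for all $t$. Hence $v\perp\ker U$, and (H1) gives $\langle u,v\rangle\ge0$.

Each term $\langle u_i,v_i\rangle$ is nonpositive, so all of them vanish. Proposition 3.1 now gives $Uu=Vv=0$, and (H2) gives $d=0$.

If no block is critical, Proposition 3.2 shows that $W=\operatorname{diag}(R_i)\,W_0$ with all $R_i$ invertible. In general, (5) gives $\|W-\rho W_0\|\le(1-\rho)\kappa$, which settles the other alternative. □

Condition (H2) is plainly necessary for $W_0$ to be nonsingular.

**Theorem 4.2** *Suppose that every $W\in\partial_B\Phi_\rho(\zeta^*)$ has a representation satisfying (H1), (H2) and one of the two alternatives in Theorem 4.1. Then the iteration (2), started near $\zeta^*$, is well defined and converges superlinearly to $\zeta^*$. The rate is quadratic if the Jacobians of $F$ and $G$ are locally Lipschitz.*

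*In particular, suppose that all FB pairs satisfy (H1) and (H2), as they do when $F'^TG'$ is positive definite. Then these conclusions hold for every $\rho\in(0,1)$ if no block is critical, and for all $\rho$ sufficiently close to 1 otherwise.*

*Proof* The first part follows from Theorem 4.1, (R1) and (R3).

For the second part, the FB pairs form a compact set that does not depend on $\rho$. So $\|W_0^{-1}\|$ is bounded on this set. If $F'^TG'$ is positive definite, then (H1) is clear, and (H2) follows from the inequality in Proposition 3.1. □

We now compare these hypotheses with those of [10]. From the classes of the blocks of $W$, that paper assembles two groups of orthonormal columns, $Q_\alpha$ and $Q_\beta$. Its Theorems 4.1 and 4.2 assume one of the following pairs of conditions.

- (a) $F'^TG'$ is positive semidefinite, and (b) $[Q_\alpha\ \ Q_\beta]^TG'$ is injective.
- $G'$ is invertible, and $F'G'^{-1}$ is (a1) positive semidefinite on $\ker Q_\alpha^T$ and (b1) positive definite on $\ker[Q_\alpha\ \ Q_\beta]^T$.

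In the basis attached to each class, the columns of $U$ indexed by $\alpha$ vanish. The rows of $V$ indexed by $\alpha\cup\beta$ consist of a nonsingular principal block padded with zeros. So the choice of $Q_\alpha$ and $Q_\beta$ in [10] ensures that
$$UQ_\alpha=0,\qquad \ker V\subseteq\ker[Q_\alpha\ \ Q_\beta]^T . \tag{8}$$
We use this only to translate the hypotheses.

**Corollary 4.1** *For any $Q_\alpha,Q_\beta$ satisfying (8), each of the pairs (a), (b) and (a1), (b1) implies (H1) and (H2). Hence Theorems 4.1–4.3 of [10] hold, for every $\rho\in(0,1)$, at each solution without critical blocks.*

*Proof* If $G'd\perp\ker U$, then $Q_\alpha^TG'd=0$. So either (a) or (a1) gives (H1).

If $UF'd=VG'd=0$, then $[Q_\alpha\ \ Q_\beta]^TG'd=0$ by (8), and $\langle F'd,G'd\rangle\le0$ by Proposition 3.1. So either (b) or (b1) gives $d=0$. □

## 5 A counterexample

The restriction at critical blocks cannot be removed, even for the optimality conditions of a strongly convex quadratic program.

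**Proposition 5.1** *Let $\rho\in(0,1)$ and $n\ge3$, and let $x^*$ be a nonzero boundary point of $\mathcal K^n$. There is a symmetric positive definite matrix $M$ such that the problem*
$$F(\zeta)=x^*+M\zeta,\qquad G(\zeta)=\zeta,$$
*with solution $\zeta^*=0$, has the following property. For every small $t>0$, there is a point $\zeta$ with $\|\zeta\|=t$ such that $\Phi_\rho$ is smooth near $\zeta$ and $\Phi_\rho'(\zeta)$ is singular.*

*Consequently $\partial_B\Phi_\rho(0)$ contains a singular matrix, and (2) is undefined at starting points arbitrarily close to $0$.*

*Proof* After a rotation, $x^*=\frac\lambda2(1,1,0,\dots,0)$ with $\lambda>0$. It suffices to treat $n=3$. For larger $n$, extend $M$ by the identity. Then $\Phi_\rho$ maps $\mathbb R^3\times\{0\}$ into itself, so a singular Jacobian of the restriction gives a singular Jacobian of $\Phi_\rho$. The smoothness argument below is unchanged.

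We use the coordinates $[\xi_1,\xi_2,\xi_3]=[\zeta_1+\zeta_2,\ \zeta_3,\ \zeta_1-\zeta_2]$, where the $\zeta_j$ are now scalar components. Then $x^*=[\lambda,0,0]$. The squared norm is $\frac12\xi_1^2+\xi_2^2+\frac12\xi_3^2$, and the product of the spectral values is $\xi_1\xi_3-\xi_2^2$. In these coordinates,
$$L_\xi=\begin{pmatrix}\xi_1&\xi_2&0\\ \xi_2/2&(\xi_1+\xi_3)/2&\xi_2/2\\0&\xi_2&\xi_3\end{pmatrix},
\qquad\text{and we take}\qquad
M=\begin{pmatrix}N^2+1&0&-N\\0&1&0\\-N&0&1\end{pmatrix}$$
with $N>0$ to be chosen. This operator is self-adjoint. It is positive definite because
$$\langle\zeta,M\zeta\rangle=\tfrac12\xi_1^2+\xi_2^2+\tfrac12(\xi_3-N\xi_1)^2.$$

For $t>0$ and $0\le\theta\le\pi/2$, consider
$$y=\zeta=t\,[\sin\theta,\ \cos\theta,\ -\sin\theta],$$
$$x=F(\zeta)=[\lambda+t(N^2+N+1)\sin\theta,\ \ t\cos\theta,\ \ -t(N+1)\sin\theta].$$
Then $\|\zeta\|=t$ and $y^2=t^2e$. For both $x$ and $y$, the product of the spectral values is negative. So $|x|$, $|y|$ and $z$ are interior points, and $\Phi_\rho$ is smooth near this arc. Its Jacobian there is $SM+T$, where
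$$S=\rho(I-L_z^{-1}L_x)+\tfrac{1-\rho}2L_{y_+}(I+L_{|x|}^{-1}L_x),$$
$$T=\rho(I-L_z^{-1}L_y)+\tfrac{1-\rho}2L_{x_+}(I+L_{|y|}^{-1}L_y).$$
We show that $\det(SM+T)$ has opposite signs at the two ends of the arc.

*The end $\theta=\pi/2$.* The middle coordinates of $x$ and $y$ vanish, and their other coordinates do not. Hence $S$ is a nonnegative diagonal matrix and $T$ is a positive diagonal matrix. All principal minors of $M$ are positive, so $\det(SM+T)\ge\det T>0$.

*The end $\theta=0$.* Here $x=[\lambda,t,0]$ and $y=tf$, where $f=[0,1,0]$. Let $t\downarrow0$. The spectral values of $x$ are $\lambda+O(t^2)$ and $O(t^2)$. Those of $z=(x^2+t^2e)^{1/2}$ are $\lambda+O(t^2)$ and $t+O(t^3)$. The common spectral vectors of $x$ and $z$ tend to $[1,0,0]$ and $[0,0,1]$. Therefore
$$L_z^{-1}L_x\to\operatorname{diag}(1,1,0),\qquad L_z^{-1}L_y=tL_z^{-1}L_f\to\operatorname{diag}(0,0,1)\,L_f .$$
Also $L_{y_+}\to0$, $L_{x_+}\to\lambda\operatorname{diag}(1,\frac12,0)$ and $L_{|y|}^{-1}L_y=L_f$, while $L_{|x|}^{-1}L_x$ stays bounded. With $\tau=(1-\rho)\lambda/\rho$, we obtain
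$$\rho^{-1}(SM+T)\ \longrightarrow\ \begin{pmatrix}1+\tau/2&\tau/2&0\\ \tau/8&1+\tau/4&\tau/8\\-N&-1&2\end{pmatrix}.$$
The determinant of the limit is $\big(32+26\tau+(3-N)\tau^2\big)/16$. Fix $N$ so large that this number is negative.

For every small $t$, the determinant now changes sign along the arc, so it vanishes at some point of the arc. The Jacobians at these points are bounded. Any accumulation point as $t\downarrow0$ is a singular element of $\partial_B\Phi_\rho(0)$. □

For example, $\rho=\frac12$ and $x^*=(1,1,0)$ give $\tau=2$. The limit determinant is then $6-N/4$, so $N=25$ suffices.

The solution in Proposition 5.1 is nondegenerate in the sense of [10], since $x^*\ne0$. Conditions (a1) and (b1) hold for every partition, since $F'G'^{-1}=M$ is positive definite. The proposition therefore contradicts each of Theorems 4.1, 4.2 and 4.3 of [10].

The gap in the original proof lies in formulas (32), (33), (39) and (40) of [10]. The matrices there contain an off-diagonal column, $\hat z_i$ or $\bar z_i$. They are then split into diagonal blocks in order to apply [10, Lemma 4.1]. The neglected column is exactly the failure of our identity (6).

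Exchanging $F$ and $G$ gives an example for critical pairs of the form $(0,y^*)$. Further blocks can be appended by taking $F_j=x_j^*+\zeta_j$ and $G_j=y_j^*+\zeta_j$, because the system then decouples. So, for fixed $\rho$, the absence of critical blocks is the exact condition on $(F(\zeta^*),G(\zeta^*))$ under which the theorem of [10] holds for all $F$ and $G$.

## 6 Conclusions

At a solution without critical blocks, every generalized Jacobian of the penalized FB system is row equivalent to a matrix $UF'+VG'$ built from an FB pair. Nonsingularity under (H1) and (H2) then follows from the bound $\|C\|\le1$ and its case of equality. Blocks in which both vectors vanish need no extra assumption.

At critical blocks the published theorem fails, even for strongly monotone affine problems. It is restored when (H1) and (H2) hold for all FB pairs and $\rho$ is close enough to 1. We have not tried to find the best threshold for $\rho$.

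## References

1. Bauschke, H.H., Boţ, R.I., Hare, W.L., Moursi, W.M.: Attouch-Théra duality revisited: paramonotonicity and operator splitting. arXiv:1110.4877 (2011)
2. Bi, S., Pan, S., Chen, J.-S.: Nonsingularity conditions for the Fischer-Burmeister system of nonlinear SDPs. SIAM J. Optim. **21**, 1392–1417 (2011)
3. Chen, B., Chen, X., Kanzow, C.: A penalized Fischer-Burmeister NCP-function. Math. Program. **88**, 211–216 (2000)
4. Fischer, A.: Solution of monotone complementarity problems with locally Lipschitzian functions. Math. Program. **76**, 513–532 (1997)
5. Fukushima, M., Luo, Z.-Q., Tseng, P.: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. **12**, 436–460 (2002)
6. Imbert, C.: Support functions of the Clarke generalized Jacobian and of its plenary hull. Nonlinear Anal. **49**, 1111–1125 (2002)
7. Kanzow, C., Ferenczi, I., Fukushima, M.: On the local convergence of semismooth Newton methods for linear and nonlinear second-order cone programs without strict complementarity. SIAM J. Optim. **20**, 297–320 (2009)
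8. Pan, S., Bi, S., Chen, J.-S.: Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming. Abstr. Appl. Anal. **2013**, Article ID 602735 (2013)
9. Pan, S., Chen, J.-S.: A damped Gauss-Newton method for the second-order cone complementarity problem. Appl. Math. Optim. **59**, 293–318 (2009)
10. Pan, S., Chen, J.-S., Kum, S., Lim, Y.: The penalized Fischer-Burmeister SOC complementarity function. Comput. Optim. Appl. **49**, 457–491 (2011)
11. Qi, L.: Convergence analysis of some algorithms for solving nonsmooth equations. Math. Oper. Res. **18**, 227–244 (1993)
12. Sun, D., Sun, J.: Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions. Math. Program. **103**, 575–581 (2005)
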